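# A Sharp Misspecification Threshold for Polynomial Regret against Max-Following

Claude

*Autonomous unpublished manuscript*

## Abstract

A β-approximate max-following policy acts, at each state, like one of K base policies whose value there is within β of the best. Sengupta, Mhammedi and Marinov obtain regret $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$ against the worst such policy over T episodes of horizon H, provided that a finite class $\mathcal V$ contains the base value functions exactly. We determine how far this guarantee extends when $\mathcal V$ only approximates them to uniform error ζ. For fixed $\beta\le1$, the best exponent of T in a regret bound polynomial in H, K and $\log|\mathcal V|$ is 1/2 if $\zeta<\beta/4$, is 2/3 if $\zeta=\beta/4$, and is 1 if $\zeta>\beta/4$. More precisely, we find the minimax regret across this transition in all six parameters, up to logarithmic factors, when $K\ge3$, $\beta\le1$, and both H and $\log|\mathcal V|$ are at least logarithmically large. The upper bound allows adversarial initial states and assumes that ζ is known. The lower bound uses i.i.d. initial states. In the same parameter range, the case $\zeta=0$ shows that the original bound is optimal up to logarithmic factors.

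## 1 Introduction

Max-following combines existing policies without solving the full reinforcement learning problem: at each state, act like the base policy whose value is largest. Since values have to be estimated, Hussing et al. [2024] allow a slack β and compete with the worst policy that respects it. Sengupta et al. [2025] bring this benchmark to online learning with adversarial initial states. Their algorithm, AdversarialMaxIteration (AMI), has regret $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$. The lower bound they state, $\Omega(K\log K/\beta^2)$, does not grow with T.

Their analysis compares an online learner over a finite class $\mathcal V$ with the exact base value functions. Exactness looks unnecessary, because the benchmark already forgives errors. Suppose that $\mathcal V$ approximates every base value function to uniform error ζ. If $\zeta\le\beta/2$, acting greedily on the best approximations *is* a benchmark policy. One might therefore hope that the slack absorbs all misspecification up to $\beta/2$.

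We show that a learner with polynomially many episodes can use only half of this allowance. Write $d$ for a bound on $\log|\mathcal V|$. Assume $K\ge3$, $\beta\le1$, $H\gtrsim\log T$ and $d\gtrsim\log(THK)$. Up to logarithmic factors, and capped at the trivial value HT, the minimax regret is as follows, where $\omega=(H^2K^2d/(\beta^2T))^{1/3}$.

| Misspecification | Minimax regret |
|---|---|
| $4\zeta\le(1-\omega)\beta$ | $H^3K\sqrt{\dfrac{Td}{\beta(\beta-4\zeta)}}$ |
| $(1-\omega)\beta\le4\zeta\le(1+\omega)\beta$ | $H^{8/3}d^{1/3}\left(\dfrac{KT}{\beta}\right)^{2/3}$ |
| $4\zeta\ge(1+\omega)\beta$ | $H^2T\,\dfrac{4\zeta-\beta}{\beta}$ |

Thus the rate of AMI cannot be improved beyond logarithmic factors in this range, but its assumption can be weakened considerably. The same rate is attainable at $\zeta=\beta/5$, with no term linear in T. This takes a different algorithm, since AMI can have linear regret for arbitrarily small $\zeta>0$.

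For fixed $\beta/4<\zeta\le\beta/2$, the class still describes a benchmark policy, but competing with the benchmark takes a number of episodes exponential in H. For $\zeta>\beta/2$ and $\beta<1$, no number of episodes suffices in the worst case.

## 2 Related Work

Cheng et al. [2020] and Liu et al. [2023] improve on several base policies through a one-step look-ahead benchmark. Hussing et al. [2024] introduce approximate max-following, and show by example that small value errors can change the return of a greedy policy drastically. Our setting and exploration scheme are those of Sengupta et al. [2025], whose lower bound also hides a sequence of base policies in a tree. Both max-following papers turn squared regression error into a probability of leaving the benchmark by Markov's inequality. That argument leaves a positive loss per episode whenever the squared error does not vanish.

Uniform misspecification causes exponential lower bounds with linear features [Du et al., 2020, Lattimore et al., 2020]. In linear bandits it can be tolerated when it is sufficiently small relative to the action gap [Zhang et al., 2023, Liu et al., 2024]. Those results concern dimension-dependent factors and the optimal policy. We consider arbitrary finite classes, assume no gap, and locate the exact threshold.

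The closest work on regression is that of Amortila et al. [2024]. They show that least squares can concentrate its error on a small region, and they repair this by comparing functions only where they disagree substantially. Their main theorem controls errors of size at least $4\zeta$ on i.i.d. data. Greedy selection with that accuracy needs $\beta\ge8\zeta$. We borrow the idea of ignoring small disagreements. Li et al. [2026] use sign bets to obtain a sharp factor-three guarantee for misspecified batch regression.

Our algorithm is a form of defensive forecasting [Vovk et al., 2005], in which predictions are chosen so that a family of bettors cannot gain in total. Appel and Kosoy [2025] use a market of bettors in robust decision making. Our lower bound hides one exceptional context among many, as in Foster and Rakhlin [2020, Theorem 4]. The new ingredients are an asymmetric betting rule, which yields the optimal dependence on K near the threshold, and a construction in which approximation error cancels the information carried by rollouts.

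## 3 Background

We consider an MDP with countable state space $\mathcal X$, countable action space, horizon H, layer-dependent transitions, and rewards in $[0,1]$. The learner knows a base class $\Pi_{\mathsf{Base}}=\{\pi_1,\dots,\pi_K\}$. We write $V_h^k(x)$ for the expected return of $\pi_k$ from state $x$ at layer $h$. Logarithms are natural unless marked otherwise.

**Definition 3.1** (Hussing et al. [2024]). An index $k$ is *admissible* at $(h,x)$ if $V_h^k(x)\ge\max_jV_h^j(x)-\beta$. The class $\Pi_{\mathsf{Bench}}(\beta)$ consists of the policies that act, at every $(h,x)$, like some $\pi_k$ with $k$ admissible there.

**Online RL framework.** In episode $t$, an adversary who knows the past chooses $x_1^{(t)}$. The learner then generates one trajectory and observes its states and rewards. Following Sengupta et al. [2025], we study the expectation of
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\inf_{\pi\in\Pi_{\mathsf{Bench}}(\beta)}V_1^\pi(x_1^{(t)})-\sum_{h=1}^Hr_h^{(t)}\Big).$$

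**Definition 3.2** (Misspecification). A finite class $\mathcal V$ of functions $\mathcal X\to[0,H]$ is *ζ-accurate* if, for every $(h,k)$, some $f^\star_{h,k}\in\mathcal V$ satisfies $\sup_x|f^\star_{h,k}(x)-V_h^k(x)|\le\zeta$.

The learner knows T, β, ζ and a ζ-accurate class with $\log|\mathcal V|\le d$, where $d>0$. Our bounds are expressed through
$$g=1-\frac{4\zeta}{\beta},\qquad \omega=\Big(\frac{H^2K^2d}{\beta^2T}\Big)^{1/3},\qquad \psi=\max\Big\{\frac{\omega^{3/2}}{\sqrt{\max\{g,\omega\}}},\,-g\Big\}.\tag{1}$$
The three rows of the table above are the values of $H^2T\psi$ for $g\ge\omega$, $|g|\le\omega$ and $g\le-\omega$.

## 4 Algorithm: Betting against a Common Level

We first explain why square loss is unsuitable, by adapting an example of Amortila et al. [2024]. Let $H=1$, $\beta<1/2$ and $0<\zeta\le1/4$. There are two states $x,x'$, and $x$ appears with probability $\zeta^2/2$. Policy $\pi_1$ always earns 1 and $\pi_2$ always earns 1/2. Listing values at $(x,x')$, the class $\{(1,1-\zeta),(0,1),(\frac12,\frac12)\}$ is ζ-accurate. However, the square-loss minimizer for $\pi_1$ is $(0,1)$. With any oracle that converges to the minimizer, AMI ends up choosing $\pi_2$ at $x$ and loses $\zeta^2/4$ per episode.

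Our algorithm keeps weights $w_{h,k}\in\Delta(\mathcal V)$ for each $(h,k)$. At each state it announces one level $v$, shared by all base policies, and a distribution $q$ over them. A function that predicts a return well above $v$ bets upward. A function that predicts a return well below $v$ bets downward, with its stake multiplied by $q_k$. The reason for the asymmetry is that a poor policy matters only to the extent that we play it.

We may assume $20H\psi<1$, since otherwise the bound we will prove is trivial. Set
$$s=\frac\beta4\max\{g,\omega\},\qquad \eta=\frac{s}{2H^2},\qquad \rho=6H\psi.$$
With $\mathrm{ramp}(a)=\min\{1,\max\{0,a/s\}\}$, define
$$\mathrm{up}(z)=\mathrm{ramp}(z-\zeta-s),\qquad \mathrm{dn}(z)=\mathrm{ramp}(-z-\beta+3\zeta+3s),$$
$$\mathrm{bet}_k(f)=\mathrm{up}(f(x)-v)-q_k\,\mathrm{dn}(f(x)-v).$$
A pair $(v,q)\in[0,H]\times\Delta([K])$ is *balanced* at $(h,x)$ if
$$\sum_{f\in\mathcal V}w_{h,k}(f)\,\mathrm{bet}_k(f)=0\quad\text{for every }k.\tag{2}$$
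Lemma A.1 shows that a balanced pair exists. Fix any rule for selecting one.

**Algorithm 1** (LevelBetting). Initialize every $w_{h,k}$ to be uniform. In each episode:

1. Let $\widehat\pi$ be the policy that, at $(h,x)$, computes the balanced pair $(v,q)$, draws $k\sim q$, and acts like $\pi_k$.
2. With probability $1-\rho$, execute $\widehat\pi$.
3. Otherwise, draw $(h,k)$ uniformly from $[H]\times[K]$. Execute $\widehat\pi$ before layer $h$ and $\pi_k$ from layer $h$ onward. Let $y$ be the return from layer $h$ onward. Using the balanced pair at $(h,x_h)$, update
$$w_{h,k}(f)\leftarrow w_{h,k}(f)\big(1+\eta\,\mathrm{bet}_k(f)\,(y-v)\big).$$

Like the aggregating algorithm used in AMI, this procedure enumerates $\mathcal V$. It is not a reduction to a black-box square-loss oracle.

## 5 Theoretical Results

**Theorem 5.1** (Upper bound). *Let $0<\beta\le H$ and $\zeta\ge0$, and let $\mathcal V$ be ζ-accurate with $\log|\mathcal V|\le d$. Against any adversary, Algorithm 1 satisfies*
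$$\mathbb E[\mathrm{Reg}_T]\le HT\min\{1,\,20H\psi\}.$$

*Proof.* See Appendix A. □

### 5.1 Lower bound

The constant 1/4 arises as follows. Consider two base policies. In a fraction φ of contexts, the first is better by slightly more than β, so the benchmark must choose it. Each value can move by $2\zeta$ without changing its approximation. In the remaining contexts, the advantage of the first policy can therefore be as low as about $\beta-4\zeta$. If the learner cannot tell the two kinds of context apart, rollouts reveal only the average advantage, about $\beta-4\zeta(1-\phi)$.

Above the threshold, this average can be exactly zero. At the threshold, it is about $\phi\beta$. Learning then costs order $\phi^{-2}$ and not learning costs order $\phi T$, which balance at $T^{2/3}$. We chain logarithmically many such decisions so that the final reward does not reveal the right choice either.

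**Theorem 5.2** (Lower bound). *There are universal constants $c,C>0$ with the following property. Let $K\ge3$, $0<\beta\le1$, $\zeta\ge0$ and $H\ge C\log(2T)$, and put $\Lambda=\log(THK)$. In each case below there are a finite state space, K base policies, a class $\mathcal V$ with $\log|\mathcal V|\le d$, and a known distribution of i.i.d. initial states such that every learner has the stated regret on some MDP for which $\mathcal V$ is ζ-accurate.*

*(a) If $d\ge C\Lambda$, then $\mathbb E[\mathrm{Reg}_T]\ge cHT\min\{1,\,H\psi/\Lambda^{3/2}\}$.*

*(b) If $\zeta>\beta/4$ and $d\ge C\log(HK)$, then $\mathbb E[\mathrm{Reg}_T]\ge cHT\min\{1,\,H|g|/\log(2T)\}$.*

*Proof.* See Appendix B. □

Part (a) matches Theorem 5.1 within a factor $O(\Lambda^{3/2})$. Part (b) gives linear regret for all T up to $e^{\Omega(H)}$, with a class of size polynomial in H and K.

**Corollary 5.3** (Sharp threshold). *Fix $\beta\in(0,1]$ and $\zeta\ge0$. The smallest α for which expected regret $\mathrm{poly}(H,K,d)\,T^\alpha$ can be guaranteed is 1/2 if $\zeta<\beta/4$, is 2/3 if $\zeta=\beta/4$, and is 1 if $\zeta>\beta/4$.*

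*Proof.* We have $\psi\le\omega^{3/2}/\sqrt g$ when $g>0$ and $\psi=\omega$ when $g=0$, so Theorem 5.1 attains these exponents. For the converse, apply Theorem 5.2(a) with $K=3$ and with H and d sufficiently large multiples of $\log T$. As $T\to\infty$, any polynomial in $H,K,d$ is polylogarithmic in T. Up to such factors, ψ equals $T^{-1/2}$, $T^{-1/3}$ and 1 in the three cases. □

### 5.2 Exponentially many episodes

Some condition relating H to T is necessary in Theorem 5.2. If the bound may be exponential in H, the threshold moves to $\beta/2$.

**Proposition 5.4.** *(a) If $\zeta\le\beta/2$, some learner has $\mathbb E[\mathrm{Reg}_T]\le H\sqrt{2K^{H+1}HTd}$.*

*(b) If $\zeta>\beta/2$ and $\beta<1$, then for every T the minimax regret is at least $\beta T/2$, even for $H=1$, $K=2$ and $|\mathcal V|=1$.*

*Proof.* See Appendix C. □

In particular, the transition at $\beta/4$ does not occur for this benchmark in contextual bandits, where $H=1$.

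## 6 Conclusion and Future Work

With polynomially many episodes, the slack of the max-following benchmark absorbs uniform approximation error up to exactly $\beta/4$. Under the conditions of Theorem 5.2, the minimax regret is determined up to logarithmic factors on both sides of this point, and uniform exploration suffices to attain it. We leave open the remaining logarithmic gap, adaptation to an unknown ζ, and efficient implementations for structured classes too large to enumerate.

## A Upper Bound Proof

Regret never exceeds HT, so assume $20H\psi<1$. Then $\rho<1$. Put
$$\lambda=4(\zeta+s)-\beta=\beta(\max\{g,\omega\}-g),\qquad \theta=2(\zeta+s)=\frac{\beta+\lambda}{2}.$$
If $g\ge\omega$, then $\lambda=0$. Otherwise $\psi=\max\{\omega,-g\}$. In both cases
$$0\le\lambda\le2\beta\psi\le\beta/10.\tag{3}$$
Hence $\zeta+s\le\beta/3$. It follows that $\mathrm{up}(z)=0$ for $z\le0$ and $\mathrm{dn}(z)=0$ for $z\ge0$.

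**Lemma A.1.** *A balanced pair exists for all weights and all $(h,x)$.*

*Proof.* Define the continuous nonnegative functions
$$W_k^+(v)=\sum_fw_{h,k}(f)\,\mathrm{up}(f(x)-v),\qquad W_k^-(v)=\sum_fw_{h,k}(f)\,\mathrm{dn}(f(x)-v).$$
They satisfy $W_k^+(H)=0$ and $W_k^-(0)=0$. The set of $(v,q)\in[0,H]\times\Delta([K])$ with $W_k^+(v)\le q_kW_k^-(v)$ for all $k$ is therefore nonempty and compact. Take its smallest $v$.

Let $q_k'=W_k^+(v)/W_k^-(v)$ if the denominator is positive. Otherwise $W_k^+(v)=0$ as well, and we let $q'_k=0$. Then $W_k^+(v)=q_k'W_k^-(v)$ for all $k$, and $\sum_kq_k'\le1$.

If some $W_k^-(v)$ is zero, assign the missing mass to that $k$. If none is zero, then $v>0$. In that case $\sum_kq_k'<1$ would make a slightly smaller $v$ feasible by continuity, so $\sum_kq_k'=1$. □

We have $|\eta\,\mathrm{bet}_k(f)(y-v)|\le s/(2H)\le1/2$. Together with (2), this shows that each $w_{h,k}$ remains a positive probability vector.

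**Lemma A.2.** *Fix $(h,x)$ and its balanced pair $(v,q)$. Let $\delta_h(x)$ be the mass that $q$ gives to inadmissible indices. For each $k$, let $y_k\in[0,H]$ be a random variable with mean $V_h^k(x)$. Then*
$$\sum_{k=1}^K\mathbb E\log\big(1+\eta\,\mathrm{bet}_k(f^\star_{h,k})(y_k-v)\big)\ge\eta\Big(\frac\beta4\delta_h(x)-\lambda\Big).$$

*Proof.* Let $e_k=V_h^k(x)-v$ and $z_k=f^\star_{h,k}(x)-v$, so that $|e_k-z_k|\le\zeta$. We use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the identity $\eta H^2=s/2$, and the bound $\mathrm{bet}_k(f^\star_{h,k})^2\le\mathrm{up}(z_k)+q_k\mathrm{dn}(z_k)$. These show that the $k$th summand is at least
$$\eta\big[\mathrm{up}(z_k)(e_k-s/2)+q_k\,\mathrm{dn}(z_k)(-e_k-s/2)\big].$$

If $\mathrm{up}(z_k)>0$, then $e_k>s$, so $e_k-s/2\ge e_k/2>0$. If $e_k\ge\theta$, then $z_k\ge\zeta+2s$, so $\mathrm{up}(z_k)=1$. Since $\theta\ge\beta/2$,
$$\mathrm{up}(z_k)(e_k-s/2)\ge\tfrac\beta4\,\mathbb I\{e_k\ge\theta\}.$$

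If $\mathrm{dn}(z_k)>0$, then $-e_k>\beta-4\zeta-3s=s-\lambda$, so $\lambda-e_k-s/2\ge(\lambda-e_k)/2>0$. If $e_k\le\theta-\beta$, then $-z_k\ge\beta-3\zeta-2s$, so $\mathrm{dn}(z_k)=1$. In that case also $\lambda-e_k\ge\beta/2$. Therefore
$$\mathrm{dn}(z_k)(-e_k-s/2)\ge\tfrac\beta4\,\mathbb I\{e_k\le\theta-\beta\}-\lambda.$$

Finally, if $e_j<\theta$ for all $j$, then every inadmissible $k$ has $e_k<\theta-\beta$. Hence
$$\delta_h(x)\le\sum_k\mathbb I\{e_k\ge\theta\}+\sum_kq_k\mathbb I\{e_k\le\theta-\beta\}.$$
Summing the preceding bounds over $k$ proves the lemma. □

**Proof of Theorem 5.1.** Let $\widehat\pi^{(t)}$ and $\delta^{(t)}_h$ correspond to the weights at the start of episode $t$. Define
$$Z=\mathbb E\sum_{t=1}^T\sum_{h=1}^H\mathbb E^{\widehat\pi^{(t)}}\big[\delta_h^{(t)}(x_h)\mid x_1=x_1^{(t)}\big].$$

The weight $w_{h,k}(f^\star_{h,k})$ starts at $1/|\mathcal V|$ and never exceeds 1. The logarithms of its update factors thus sum to at most $d$. Given the past and $x_1^{(t)}$, each pair $(h,k)$ is updated with probability $\rho/(HK)$, at a state drawn by running $\widehat\pi^{(t)}$. Summing over $(h,k)$ and applying Lemma A.2 gives
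$$HKd\ge\frac{\rho\eta}{HK}\Big(\frac\beta4Z-\lambda HT\Big).$$
By (1) and (3),
$$Z\le\frac{32H^2T\omega^3}{\rho\max\{g,\omega\}}+\frac{4\lambda HT}{\beta}\le\frac{32H^2T\psi^2}{\rho}+8HT\psi\le14HT\psi.$$

It remains to relate $Z$ to regret. Set $\underline V_{H+1}=0$, and define
$$\underline Q_h(x,k)=\mathbb E^{\pi_k}[r_h+\underline V_{h+1}(x_{h+1})\mid x_h=x],\qquad \underline V_h(x)=\min_{k\text{ admissible}}\underline Q_h(x,k).$$
By backward induction, $\underline V_1$ is the value of the worst benchmark policy. Telescoping along a trajectory gives
$$\underline V_1(x_1)-V_1^{\widehat\pi}(x_1)=\sum_h\mathbb E^{\widehat\pi}\sum_kq_k\big(\underline V_h(x_h)-\underline Q_h(x_h,k)\big)\le H\sum_h\mathbb E^{\widehat\pi}\delta_h(x_h),$$
because admissible indices contribute nonpositive terms. Each exploration episode costs at most H. Thus $\mathbb E[\mathrm{Reg}_T]\le\rho HT+HZ\le20H^2T\psi$. □

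## B Lower Bound Proofs

### B.1 The construction

Let $\kappa=K-1\ge2$. The actions are $0,1,\dots,\kappa$, and we call $1,\dots,\kappa$ *letters*. We reindex the base policies so that $\pi_k$ always plays action $k$. Set
$$L=\lceil\log_2(16T)\rceil,\qquad B=\Big\lfloor\frac{H}{112L}\Big\rfloor,\qquad G=BL,\qquad R=\lceil H/2\rceil.$$
For C large enough, $B\ge1$ and $2G+2\le\lfloor H/2\rfloor$. There are G *gates*, divided into B consecutive *blocks* of length L.

The construction has five parameters, chosen in Section B.3: positive integers $M$ and $m$, a probability $\phi\in(0,1]$, a margin $\iota\in(0,\beta]$, and an error level $\zeta_0\in[0,\min\{\zeta,\beta/2\}]$.

**Contexts and secrets.** A context is a triple $z=(j,p,\nu)\in[\kappa M]\times[m]\times[N]$, consisting of a *group*, a *position* and a *tag*. Contexts are i.i.d. uniform, and N will be large.

A *unit* is a pair $U=(b,j)$ of a block and a group. It has a secret position $p_U\in[m]$ and a secret word $\mathrm{key}_U\in[\kappa]^L$, with one letter for each gate of block $b$. We draw the following objects independently, once, before learning starts.

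- Each position $p_U$ is uniform.
- For each gate, the map from the $\kappa M$ groups to their key letters at that gate is uniform among maps that use every letter at most $4M$ times.
- For each block $b$ and tag ν, a hidden bit $\xi_b(\nu)$ has law $\mathrm{Ber}(\phi)$.

Consider a context $(j,p,\nu)$ and a unit $U=(b,j)$. If $p=p_U$, then at each gate of block $b$ the corresponding letter of $\mathrm{key}_U$ is *marked*. No other letters are marked. The unit is *active* if $p=p_U$ and $\xi_b(\nu)=1$. Units of other groups are inactive.

Let $a_i=R/4+7\beta(i-1)$. For gate $i$ in block $b$, and letter $k$, define
$$y_i(z,k)=a_i+3\beta+\begin{cases}\beta+\iota-4\zeta_0+2\zeta_0\,\xi_b(\nu)&\text{if $k$ is marked},\\ -2\zeta_0\,\xi_b(\nu)&\text{otherwise.}\end{cases}\tag{4}$$
Since $\zeta_0\le\beta/2$ and $\iota\le\beta\le1$,
$$a_i+2\beta\le y_i(z,k)\le a_{i+1}-2\beta,\qquad R/4\le a_i\le a_{G+1}\le3R/8.\tag{5}$$
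When $\xi_b(\nu)=1$, marking a letter raises its value by $\beta+\iota$. Averaged over the hidden bit, marking raises it by
$$\sigma=\beta+\iota-4\zeta_0(1-\phi).\tag{6}$$

**Dynamics.** The states are pairs $(z,u)$, where $u$ is a word of at most G letters, together with $\mathsf{open}$, $\mathsf{shut}$, and the absorbing states $\mathsf{win}$ and $\mathsf{lose}$. An episode starts at $(z,\emptyset)$. The only reward is 1 per step at $\mathsf{win}$ during the last R layers. To *exit with value $y$* is to move to $\mathsf{win}$ with probability $y/R$, and to $\mathsf{lose}$ otherwise.

- At layer $2i-1$, for $i\le G$ and $|u|=i-1$: action 0 exits with value $a_i$. Playing a letter appends it to $u$.
- At layer $2i$, for $i\le G$ and $|u|=i$: action 0 leaves the state unchanged. Repeating the last letter $k$ of $u$ exits with value $y_i(z,k)$. We call this a *probe* of the unit given by the current block and group.
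- At layer $2G+1$, for $|u|=G$: action 0 moves to $\mathsf{open}$ if, for some active unit $U=(b,j)$, block $b$ of $u$ equals $\mathrm{key}_U$. Otherwise it moves to $\mathsf{shut}$.
- At layer $2G+2$, in $\mathsf{open}$ or $\mathsf{shut}$: action 0 exits with value $a_{G+1}$. Any letter exits with value R from $\mathsf{open}$ and with value $R/2$ from $\mathsf{shut}$.

Every unspecified transition from a nonabsorbing state leads to $\mathsf{lose}$.

**Lemma B.1.** *(i) There is one class $\mathcal V$ that is $\zeta_0$-accurate for every MDP in this family and satisfies*
$$\log|\mathcal V|\le\log(HK)+4M\log(eKm).$$
*(ii) Every benchmark policy has value R if some unit is active in the initial context, and value $R/2$ otherwise.*

*Proof.* On the states listed above, the base values are as follows.

| Layer | $\pi_0$ | $\pi_k$, $k\ge1$ |
|---|---|---|
| $2i-1$ | $a_i$ | $y_i(z,k)$ |
| $2i$ | $a_{i+1}$ | $y_i(z,k)$ if $u$ ends in $k$, otherwise 0 |
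| $2G+1$ | $a_{G+1}$ | 0 |
| $2G+2$ | $a_{G+1}$ | $R$ at $\mathsf{open}$, $R/2$ at $\mathsf{shut}$ |

All other base values are the same throughout the family.

For (i), replace $\xi_b(\nu)$ by 1/2 in (4). This changes each value by at most $\zeta_0$. For fixed $(h,k)$, the resulting function is determined by the set of pairs $(j,p)$ for which $k$ is marked at the relevant gate. This set has at most $4M$ elements, out of at most $4KMm$. There are at most $(eKm)^{4M}$ such sets. Let $\mathcal V$ contain all the resulting functions.

For (ii), the table and (5) show that only letters are admissible at layer $2i-1$, and only action 0 is admissible at layers $2i$ and $2G+1$. Since $R/8>\beta$, only letters are admissible at layer $2G+2$. If a unit is active, then at each gate of its block the marked letter beats every other letter by $\beta+\iota>\beta$. A benchmark policy must therefore spell its key, and it reaches $\mathsf{open}$. If no unit is active, it reaches $\mathsf{shut}$. □

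### B.2 KL upper bound

We bound regret averaged over the family, so we may assume that the learner is deterministic. We first analyze an *ideal experiment* in which the bits $\xi_b$ are drawn afresh in each episode. Regret in this experiment uses the benchmark value from Lemma B.1(ii).

Two facts about the ideal experiment will be used. First, all transitions before an exit or layer $2G+1$ are known and deterministic. The letters that the learner spells therefore depend only on earlier episodes and the current context. Second, at most one transition per episode depends on the hidden bits. A probe therefore reaches $\mathsf{win}$ with probability equal to the average of $y_i(z,k)/R$ over those bits.

For a unit $U=(b,j)$, let $\mathrm{Probe}_U$ be the number of its probes. Let $\mathrm{Hit}_U$ be the number of episodes in which U is active and the learner spells $\mathrm{key}_U$ in block $b$. The expected number of episodes in which U is active is
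$$\mu=\frac{T\phi}{\kappa Mm}.$$

**Lemma B.2.** *Suppose that*
$$T\phi\sigma^2\le2^{-12}R^2m^2\kappa^2M.\tag{7}$$
*Then, in the ideal experiment, every unit satisfies $\mathbb E[\mathrm{Hit}_U]\le\mu/4+\mathbb E[\mathrm{Probe}_U]/4$.*

*Proof.* Condition on the secrets of all other units. At each gate, fewer than $\kappa/4$ letters are already used $4M$ times by the other groups. Hence $p_U$ and the letters of $\mathrm{key}_U$ are conditionally independent, $p_U$ is uniform, and each letter is uniform on a set of size at least $\max\{2,3\kappa/4\}$. In particular, every word has probability at most $2^{-L}$ of being the key.

Let $n=\lfloor4\mu\rfloor$. Truncate the transcript just before the outcome of the $(n+1)$st probe of U, if there is one. We compare three joint laws of the secret $(p_U,\mathrm{key}_U)$ and the truncated transcript.

- $\mathbb P$ is the law in the ideal experiment.
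- $\mathbb P'$ is the law when U is ignored in the choice between $\mathsf{open}$ and $\mathsf{shut}$.
- $\mathbb P_0$ is the law when, in addition, every probe of U uses the unmarked value in (4).

Under $\mathbb P_0$, the transcript is independent of the secret.

The laws $\mathbb P_0$ and $\mathbb P'$ differ only in the outcomes of probes of U at marked letters. There the two success probabilities differ by $|\sigma|/R$, and by (5) both lie in $[1/4,3/8]$. Using
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le\frac{(a-a')^2}{a'(1-a')},$$
each such probe contributes at most $16\sigma^2/(3R^2)$. By independence, the expected number of such probes under $\mathbb P_0$ is at most $4n/(3m\kappa)$. The chain rule and (7) give
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P')\le\frac{64n\sigma^2}{9R^2m\kappa}\le\frac{32T\phi\sigma^2}{R^2m^2\kappa^2M}\le\frac1{128}.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P')\le1/16$.

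We can couple $\mathbb P$ and $\mathbb P'$ so that they agree until the learner first spells $\mathrm{key}_U$ in block $b$. The probability that this happens in the truncated transcript is at most $T2^{-L}\le1/16$ under $\mathbb P_0$, and hence at most $1/8$ under $\mathbb P'$. Therefore
$$\mathrm{TV}(\mathbb P,\mathbb P_0)\le3/16.$$

Define $F_t=0$ if U was probed more than $n$ times before episode $t$. Otherwise, let $F_t$ be the fraction of tags ν for which the learner, given its first $t-1$ episodes, would spell $\mathrm{key}_U$ in block $b$ on context $(j,p_U,\nu)$. This is a $[0,1]$-valued function of the secret and the truncated transcript. Under $\mathbb P_0$, the key is independent of the position and transcript jointly, so $\mathbb E_0F_t\le2^{-L}\le1/16$. It follows that $\mathbb EF_t\le1/4$.

Whatever the secret and the past, U is active in episode $t$ with probability $\mu/T$. Given that it is active, the tag is uniform. Thus
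$$\mathbb E[\mathrm{Hit}_U]\le\frac\mu T\sum_{t=1}^T\big(\mathbb EF_t+\Pr(\mathrm{Probe}_U>n)\big)\le\frac\mu4+\mu\Pr(\mathrm{Probe}_U>4\mu).$$
Apply Markov's inequality and average over the other secrets. □

**Lemma B.3.** *If (7) holds, $B\phi\le m$, and N is large enough, then every learner has*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{RT}{16}\cdot\frac{B\phi}{m}$$
*on some MDP in the family.*

*Proof.* In the ideal experiment, let A count the episodes with an active unit. Secret positions and hidden bits are independent across blocks, so
$$\mathbb EA=T\big(1-(1-\phi/m)^B\big)\ge\frac{TB\phi}{2m}.$$

The learner's exit value is at most R if it reaches $\mathsf{open}$, which requires a hit. It is at most $3R/8$ if the learner probes, and at most $R/2$ in every other case. There are $B\kappa M$ units. Lemmas B.1 and B.2 therefore give
$$\mathbb E[\mathrm{Reg}_T]\ge\frac R2\,\mathbb E\Big[A-\sum_U\mathrm{Hit}_U+\frac14\sum_U\mathrm{Probe}_U\Big]\ge\frac R2\Big(\frac{TB\phi}{2m}-\frac{B\kappa M\mu}{4}\Big)=\frac{RTB\phi}{8m}.$$

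The real and ideal experiments can be coupled to agree unless a tag repeats, which has probability at most $T^2/N$. Their expected regrets thus differ by at most $2HT^3/N$. Choose N, independently of the learner, so that this is at most half of the bound above. Some MDP in the family has at least the average regret. □

### B.3 Proof of Theorem 5.2

The value of the universal constant $c$ may change between lines. Note that $B\ge cH/\log(2T)$.

**Part (b).** Let $\gamma=\min\{1,|g|\}$, and choose
$$M=m=1,\qquad \zeta_0=\frac{\beta(1+\gamma)}4,\qquad \phi=\min\Big\{\frac\gamma4,\frac1B\Big\},\qquad \iota=\beta\big(\gamma-(1+\gamma)\phi\big).$$
Then $\zeta_0\le\min\{\zeta,\beta/2\}$ and $\beta\gamma/2\le\iota\le\beta$. By (6), $\sigma=0$, so (7) holds. Lemma B.1 gives $\log|\mathcal V|\le C\log(HK)$. Lemma B.3 gives regret at least
$$\frac{RT}{16}\min\{1,B\gamma/4\}\ge\frac{RT}{64}\min\{1,B|g|\}.$$

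**Part (a).** If $\psi=-g$, part (b) proves the claim. It remains to handle the first term in the definition of ψ. Let $M=\lfloor d/(C\Lambda)\rfloor\ge1$, and set
$$\omega_0=\min\Big\{1,\Big(\frac{R^2\kappa^2M}{2^{16}\beta^2T}\Big)^{1/3}\Big\},\qquad g_0=\max\{g,\omega_0\}\in(0,1].$$
Choose
$$\zeta_0=\frac{\beta(1-g_0)}4,\qquad \phi=g_0,\qquad \iota=\beta g_0,\qquad m=\big\lceil\max\{(g_0/\omega_0)^{3/2},\,Bg_0\}\big\rceil.$$
Then $\zeta_0\le\min\{\zeta,\beta/4\}$ and $B\phi\le m$. By (6), $\sigma=\beta g_0(3-g_0)$, so
$$T\phi\sigma^2\le9T\beta^2g_0^3\le9T\beta^2m^2\omega_0^3\le9\cdot2^{-16}R^2m^2\kappa^2M.$$
This verifies (7).

Next, $m\le1+H+2^8\sqrt T$. Lemma B.1 therefore bounds $\log|\mathcal V|$ by an absolute constant times $M\Lambda$, which is at most $d$ when C is large.

The maximum that defines $m$ is at least 1, so rounding it up at most doubles it. Lemma B.3 gives regret at least
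$$\frac{RT}{32}\min\Big\{1,\frac{B\omega_0^{3/2}}{\sqrt{g_0}}\Big\}.$$
If $\omega_0=1$, this is at least $cHT$. Otherwise $c\,\omega^3/\Lambda\le\omega_0^3\le\omega^3$, and so
$$\frac{B\omega_0^{3/2}}{\sqrt{g_0}}\ge\frac{cH}{\Lambda^{3/2}}\cdot\frac{\omega^{3/2}}{\sqrt{\max\{g,\omega\}}}.$$
This proves the theorem. □

## C Proof of Proposition 5.4

**Part (a).** We use EXP4 [Auer et al., 2002], reusing trajectories in the manner of Kearns et al. [1999]. Each tuple $(f_{h,k})\in\mathcal V^{HK}$ defines an expert that selects $\arg\max_kf_{h,k}(x)$ at $(h,x)$, with fixed tie-breaking. Since $2\zeta\le\beta$, the expert defined by $(f^\star_{h,k})$ is a benchmark policy.

In each episode, sample an expert from the exponential weights distribution $p_t$ and record its trajectory τ, including the selected indices. Write $e\sim\tau$ if expert $e$ selects those same indices at the states of τ. Let $P_t(\tau)=\sum_{e\sim\tau}p_t(e)$, and use the loss estimates
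$$\widehat\ell_t(e)=\frac{\mathbb I\{e\sim\tau\}}{P_t(\tau)}\Big(1-\frac1H\sum_hr_h\Big).$$

Sum the trajectory laws from $x_1^{(t)}$ of all $K^H$ fixed index sequences. This gives a measure of total mass $K^H$. With respect to it, the law of expert $e$ has density $\mathbb I\{e\sim\tau\}$, and the learner's law has density $P_t(\tau)$. Hence the estimates are unbiased, and
$$\mathbb E\sum_ep_t(e)\widehat\ell_t(e)^2\le\mathbb E[1/P_t(\tau)]\le K^H.$$

On nonnegative losses, exponential weights over $n$ experts with rate η has regret at most
$$\frac{\log n}{\eta}+\frac\eta2\sum_{t,e}p_t(e)\widehat\ell_t(e)^2.$$
Substitute $\log n\le HKd$, take expectations, optimize η, and multiply by H.

**Part (b).** Let $\zeta'=\min\{\zeta,1/2\}$, so that $\zeta'>\beta/2$. Present T distinct states. There are two actions, each played by one base policy. In each state, assign the rewards $1/2+\zeta'$ and $1/2-\zeta'$ to the two actions in an independent, uniformly random order. The class containing only the constant 1/2 is ζ-accurate. The gap exceeds β, so the benchmark earns $1/2+\zeta'$ in every episode. Any learner earns 1/2 on average, and so its expected regret is $\zeta'T\ge\beta T/2$. □
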